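# Quantization trees with fewer simulated paths than cells: a sharp threshold for multi-dimensional optimal stopping

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weights of a quantization tree with $n$ layers of at most $N$ cells are estimated from $M$ simulated paths. We ask how small $M$ can be. Consider the Euler scheme of a uniformly elliptic diffusion in $\mathbb R^d$ with bounded Lipschitz coefficients, and quadratic optimal grids sized by the Bally–Pagès rule. Let $n\to\infty$, $nN^{-2/d}\to0$ and $M\to\infty$ (faster than $\log N$ if $d=2$). We prove that the computed price converges to the true one for every Lipschitz obstacle if and only if $\lambda=nM/N\to\infty$. Convergence is thus possible although almost all cells are never visited. For Brownian motion and $N\ge n^{1+d/2}$, the worst-case error for large $\lambda\le n$ has exact order $\log\lambda/\sqrt\lambda$, up to the quantization error. If moreover $N/n^{1+d/2}\to\infty$ and $\lambda$ has a finite limit, the price converges along subsequences to the value of a stopping problem on a branching Brownian motion.

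*Key words:* quantization tree, Snell envelope, statistical error, branching Brownian motion, American options.

*AMS classification:* Primary 60G40, 65C05; Secondary 60J80, 91G60.

## Introduction

Grid methods solve an optimal stopping problem by running dynamic programming on a finite approximation of the state process. Let
$$d\mathbf X_t=b(\mathbf X_t)dt+\sigma(\mathbf X_t)dB_t,\quad \mathbf X_0=0,\qquad Y_0=\sup_{\tau\le1}\mathbb E\,h(\tau,\mathbf X_\tau).$$
The quantization tree algorithm of Bally and Pagès [3] approximates $Y_0$ in three stages.

– *Time discretization.* The diffusion is replaced by its Euler scheme $(X_k)_{0\le k\le n}$ at the dates $t_k=k/n$.

– *Quantization.* Each $X_k$ is replaced by $\widehat X_k=q_k(X_k)$, which takes at most $N$ values $x_i^k$.

– *Weight estimation and descent.* One simulates $M$ independent paths. Among those with $\widehat X_k=x^k_i$, let $\widetilde\pi^k_{ij}$ be the proportion with $\widehat X_{k+1}=x_j^{k+1}$. With $h_k=h(t_k,\cdot)$, one computes on the visited nodes
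$$\widetilde u_n=h_n,\qquad \widetilde u_k(x_i^k)=\max\Big(h_k(x^k_i),\sum_j\widetilde\pi^k_{ij}\,\widetilde u_{k+1}(x_j^{k+1})\Big),\qquad \widetilde U_0:=\widetilde u_0(0).\tag{1}$$

Here $N$ is the size of the largest layer, whereas in [3] it is the size of the whole tree. In our notation, the bound on the statistical error proved in [4] and recalled in [3, (45)] tends to zero only if $M\gg n^{3/2}N^2$. One would expect to need at least $M\gg N$, since otherwise the rows of $\widetilde\pi^k$ are not consistently estimated. We study the algorithm below that level.

A. What is the smallest number of paths for which (1) converges?

B. How large is the error when there is less than one path per cell?

C. What does (1) compute when the paths are too few?

Say that two paths *meet* when they lie in the same cell at the same date. Along a path that meets no other, (1) simply selects the maximum of the obstacle. This pushes the price towards the prophet's value $Y_0^*=\mathbb E\sup_{t\le 1}h(t,\mathbf X_t)$. Each meeting interrupts this foresight, and the number of meetings on a path is of order
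$$\lambda:=nM/N.$$

Under the assumptions listed in the abstract, the answer to A is $M\gg N/n$ (Corollary 1). For Brownian motion and grids large enough compared with $n$, the answer to B is $\log\lambda/\sqrt\lambda$ (Theorem 2). In that setting the answer to C is the mean of the random-tree estimator of Broadie and Glasserman [6], evaluated on a branching Brownian motion (Theorem 3).

Grouping simulated paths into cells goes back to Tilley [15] and to Barraquand and Martineau [5]. For quantization trees, Bally [2] proved a central limit theorem. Pagès and Sagna [14] showed, for BSDEs and exact weights, that the quantization errors of the layers add in squares, as they do below. The adapted empirical measure of Backhoff, Bartl, Beiglböck and Wiesel [1] is a closely related estimator, studied with a fixed number of dates and cells that fill up. For the linear problem on a fixed finite chain, Cheikhi and Russo [7] quantify the variance reduction due to meetings of paths as $M\to\infty$. We know of no earlier analysis of (1) when $M/N\to0$.

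Three tools are borrowed: the forward–backward martingale decomposition of Lyons and Zheng [12], the sorted-gap argument of Nedić, Olshevsky, Ozdaglar and Tsitsiklis [13] for distributed averaging, and the comparison of an optimal grid with its one-point modifications, as in Graf, Luschgy and Pagès [10].

Section 1 rewrites (1) as a stopping problem in a random environment. Sections 2, 3 and 4 treat questions A, B and C. Estimates on the cells of optimal grids are proved in the Annex.

NOTATIONS:

- $|\cdot|$ is the Euclidean norm, $\mathrm{vol}$ the Lebesgue measure, and $\gamma=\mathcal N(0;I_d)$.
- $c,C$ are positive constants depending only on $d,b,\sigma$. They may change from line to line.

## 1 The estimated quantization tree

### 1.1 Framework

The coefficients $b$ and $\sigma$ (a $d\times d$ matrix) are bounded and Lipschitz, and $\sigma\sigma^*$ is uniformly positive definite. The obstacle $h$ is Lipschitz on $[0,1]\times\mathbb R^d$. We normalize it to be $1$-Lipschitz with $h(0,0)=0$. Let $P$ be the transition of the Gaussian Euler scheme, and set
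$$u_n=h_n,\qquad v_k=Pu_{k+1},\qquad u_k=\max(h_k,v_k),\qquad U_0=u_0(0).$$
We use three known facts.

**F1** ([3, Propositions 1, 2, 4]). The functions $u_k,v_k$ are $C$-Lipschitz, and $|U_0-Y_0|\le C/\sqrt n$.

**F2** ([11, Theorem 2.1]). For $1\le i\le n$, the measure $P^i(x,\cdot)$ has a density bounded by $C(n/i)^{d/2}$.

**F3** ([9, Theorem 4.1, Corollary 6.7]). For an absolutely continuous law with third moment at most $A$, a quadratic optimal $N$-grid has distortion at most $C_{A,d}N^{-2/d}$. Each of its points is the centroid of its cell.

The $q_k$ are deterministic Borel maps with at most $N$ values, and $q_0(0)=0$. Write
$$\mathcal C_k(x)=q_k^{-1}(q_k(x)),\qquad p_k(x)=\mathbb P(X_k\in\mathcal C_k(x)),\qquad \mathcal E^2=\sum_{k=0}^n\|X_k-\widehat X_k\|_2^2 .$$

**Definition 1** *The tree is* optimal *if, for $1\le k\le n$, $q_k$ is a closest neighbour projection onto a quadratic optimal grid for $X_k$ of size $N_k=\lceil Nt_k^\alpha\rceil$, where $\alpha=\frac d{2(d+1)}$.*

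This is the dispatching rule of [3, Theorem 3]. For an optimal tree, F2, F3 and Lemma 4(a) of the Annex, applied to $X_k/\sqrt{t_k}$, give
$$p_k(x)\le \frac C{Nt_k^\alpha},\qquad \|X_k-\widehat X_k\|_2^2\le C\sqrt{t_k}\,N^{-2/d},\qquad \mathcal E\le C\varepsilon,\quad\text{where }\varepsilon:=\sqrt n\,N^{-1/d}.\tag{2}$$

### 1.2 A walker on the simulated paths

The sample is $\omega=(X^a)_{1\le a\le M}$, and $a$ is called a *label*. Let $\Pi_k$ be the $M\times M$ matrix that averages over the labels sharing a cell at date $k$. It is a symmetric stochastic matrix and an orthogonal projection. With $\widetilde U_k(a)=\widetilde u_k(\widehat X^a_k)$, recursion (1) becomes
$$\widetilde U_k(a)=\max\big(h_k(\widehat X_k^a),\ \Pi_k\widetilde U_{k+1}(a)\big).$$

Given $\omega$, let $L_{-1}$ be a uniform label, and draw successively $L_k\sim\Pi_k(L_{k-1},\cdot)$. This *walker* follows path $L_k$ between dates $k$ and $k+1$. Its node at date $k$ is $Z_k=\widehat X_k^{L_{k-1}}$. Since the $\Pi_k$ are doubly stochastic, *every $L_k$ is uniform given $\omega$*.

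We need two filtrations:
$$\mathcal G_k=\sigma(\omega,L_{-1},\dots,L_{k-1}),\qquad \mathcal F_k=\sigma\big((X^a_j)_{j\le k,\,a\le M},\ L_{-1},\dots,L_k\big).$$
Write $\mathbb E^\omega=\mathbb E(\cdot\,|\,\omega)$. By dynamic programming,
$$\widetilde U_0=\sup\{\mathbb E^\omega h_\tau(Z_\tau):\ \tau\le n\text{ a }\mathcal G\text{-stopping time}\}.\tag{3}$$

When the walker changes path, it jumps inside a cell. These jumps largely cancel.

**Lemma 1** *Let the $\phi_j$ be $A$-Lipschitz, scalar or vector valued, and let $J_k=\sum_{j<k}\big(\phi_j(X_j^{L_j})-\phi_j(X_j^{L_{j-1}})\big)$. Then*
$$\Big\|\max_{k\le m}|J_k|\Big\|_2^2\le25A^2\sum_{j<m}\|X_j-\widehat X_j\|_2^2 .$$

**Proof:** Let $\psi_j$ be the image under $I-\Pi_j$ of the vector $(\phi_j(X^a_j))_a$. The $j$th term of $J$ equals $\psi_j(L_j)-\psi_j(L_{j-1})$. Given $\omega$, the $\psi_j(L_j)$ are martingale differences. The reversed chain has the same transition matrices, so the $\psi_j(L_{j-1})$ are reversed martingale differences. Doob's inequality bounds the $L^2$ norms of the two maximal partial sums by $2$ and $3$ times $(\sum_{j<m}\|\psi_j(L_j)\|_2^2)^{1/2}$. Finally, the vector $(\phi_j(\widehat X_j^a))_a$ lies in the range of $\Pi_j$, so $\|\psi_j(L_j)\|_2\le A\|X_j-\widehat X_j\|_2$. ◇

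### 1.3 A priori bounds for the error

Set $\xi_{j+1}(a)=u_{j+1}(X^a_{j+1})-v_j(X_j^a)$. Given $\mathcal F_j$, these variables are independent and centered. Each is a $C/\sqrt n$-Lipschitz function of a standard Gaussian vector. Hence, for every $\mathcal F_j$-measurable $y\in\mathbb R^M$,
$$\mathbb E\big(e^{\langle y,\xi_{j+1}\rangle}\,\big|\,\mathcal F_j\big)\le e^{C|y|^2/n}.\tag{4}$$
Let $S_k=\sum_{j<k}\xi_{j+1}(L_j)$, and build $J$ from $\phi_j=v_j$. Telescoping gives
$$u_k(X_k^{L_{k-1}})=U_0+S_k+J_k-\sum_{j<k}(u_j-v_j)(X_j^{L_{j-1}}).\tag{5}$$
The process $S$ is an $\mathcal F$-martingale but not a $\mathcal G$-martingale. This is the source of the statistical error.

More generally, let $A_j$ be a set of labels determined by the sample up to date $j$. Put
$$S_k^A=\sum_{j<k}\mathbf 1_{\{L_j\in A_j\}}\xi_{j+1}(L_j),\qquad w^k_j=\delta_{L_{k-1}}\Pi_k\cdots\Pi_j\quad(j\ge k).$$
The row vector $w_j^k$ is the law of $L_j$ given $\mathcal G_k$, and it is $\mathcal F_j$-measurable. Define
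$$\chi_k^A=\mathbb E(S_n^A-S^A_k\,|\,\mathcal G_k)=\sum_{j=k}^{n-1}\sum_{a\in A_j}w_j^k(a)\xi_{j+1}(a),\qquad O_k^A=\frac1n\sum_{j=k}^{n-1}\sum_{a\in A_j}w^k_j(a)^2 .$$
We omit the superscript when $A_j$ contains all labels. By orthogonality and (4),
$$\mathbb E(\chi^A_k)^2\le C\,\mathbb E\,O_k^A,\qquad \mathbb E\exp\big(s\chi_k^A-Cs^2O^A_k\big)\le1\quad(s\in\mathbb R).\tag{6}$$

For $2\le\Lambda\le n$, let $\mathbb D$ consist of $n$ and the multiples of $\lceil n/\Lambda\rceil$ in $[0,n]$. It has at most $\Lambda+2$ elements. Let $\mathrm{osc}(S^A)$ be the largest oscillation of $S^A$ between consecutive dates of $\mathbb D$. By (4), the exponential maximal inequality and a union bound,
$$\|\max_k|S_k^A|\|_8\le C,\qquad \|\mathrm{osc}(S^A)\|_8\le C\sqrt{\log\Lambda/\Lambda}.\tag{7}$$
Finally, let $\mathcal B(S^A)=\mathbb E\sup_\tau|\mathbb E^\omega S^A_\tau|$, the supremum being over $\mathbb D$-valued $\mathcal G$-stopping times. The functional $\mathcal B$ is subadditive.

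**Proposition 1** (a) $\ \mathbb E|\widetilde U_0-U_0|\le C\mathcal E+C\sqrt{\log\Lambda/\Lambda}+\mathcal B(S)$.

(b) *With $V^A=\{L_j\in A_j\text{ for some }j<n\}$,*
$$\mathcal B(S^A)\le\mathbb E\Big[\mathbf 1_{V^A}\Big(\mathrm{osc}(S^A)+2\max_{k\in\mathbb D}|\chi^A_k|\Big)\Big].$$

**Proof:** (a) Let $R=\max_k|J_k|+\max_k|X_k^{L_{k-1}}-Z_k|$. By Lemma 1, $\|R\|_2\le C\mathcal E$. By (5), $h_\tau(Z_\tau)\le U_0+S_\tau+R$ for every $\tau$. At the first date $\tau$ where $u_\tau$ and $h_\tau$ agree at $X_\tau^{L_{\tau-1}}$, the last sum in (5) vanishes, so $h_\tau(Z_\tau)\ge U_0+S_\tau-R$. Therefore (3) yields
$$|\widetilde U_0-U_0|\le\sup_\tau|\mathbb E^\omega S_\tau|+\mathbb E^\omega R.$$
Round $\tau$ up to $\mathbb D$ and use (7).

(b) Let $\rho$ be the first $k\in\mathbb D$ such that $L_j\in A_j$ for some $j<k$. It is a $\mathcal G$-stopping time, finite exactly on $V^A$. The process $S^A$ vanishes at the dates of $\mathbb D$ before $\rho$, so $|S^A_\rho|\le\mathrm{osc}(S^A)$. Since $S^A+\chi^A$ is a $\mathcal G$-martingale,
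$$\mathbb E^\omega S_\tau^A=\mathbb E^\omega\big[\mathbf 1_{\{\rho\le\tau\}}(S^A_\rho+\chi^A_\rho-\chi_\tau^A)\big].\qquad\diamond$$

It remains to show that $w_j^k$ quickly spreads over many labels. As $\Pi_{j+1}$ is an orthogonal projection,
$$|w_j^k|^2-|w^k_{j+1}|^2=\sum_a\big(w^k_j(a)-w^k_{j+1}(a)\big)^2\ge0.\tag{8}$$

## 2 The threshold for the number of paths

From now on, $N$, $M$ and the quantizers depend on $n$. Set $g_1(N)=1$, $g_2(N)=1+\log N$, and $g_d(N)=N^{1-2/d}$ for $d\ge3$.

**Theorem 1** *Let $n\to\infty$, with arbitrary quantizers such that $\mathcal E\to0$.*

(a) *If $M/(N/n+g_d(N))\to\infty$, then $\widetilde U_0\to Y_0$ in $L^1$.*

(b) *If $M\to\infty$, $M\sum_{k=1}^n\mathbb E\,p_k(X_k)$ is bounded and $Y_0^*>Y_0$, then $\liminf\mathbb E\,\widetilde U_0>Y_0$.*

**Corollary 1** *Consider optimal trees with $n\to\infty$, $nN^{-2/d}\to0$ and $M\to\infty$. If $d=2$, assume also that $M/\log N\to\infty$. Then*
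$$\widetilde U_0\to Y_0\ \text{ in }L^1\text{ for every Lipschitz }h\quad\Longleftrightarrow\quad nM/N\to\infty .$$
*When the condition fails, convergence fails for every $h$ such that $Y_0^*>Y_0$.*

The corollary follows from (2), since $g_d(N)=o(N/n)$ for $d\ge3$ and $\sum_k\mathbb E\,p_k(X_k)\le Cn/N$. An obstacle with $Y_0^*>Y_0=0$ is $\langle e,x\rangle-\|b\|_\infty t$, where $e$ is a unit vector.

**Remarks:**

- If $N/n\ll M\ll N$, only a fraction $O(M/N)$ of the nodes is visited. A typical path is alone in its cell at all but a fraction $O(M/N)$ of the dates. Thus most rows of the estimated matrices are empty, and most of the others are Dirac masses.
- The choice made in [3] for Lipschitz obstacles is $N\approx n^{3d/2}$. The bound of [4] then requires $M\gg n^{3d+3/2}$, while the exact condition is $M\gg n^{3d/2-1}$.

**Lemma 2** *Fix $\delta>0$ and $K\in\mathbb N$. Call* window *a set of $r=\lceil\delta n\rceil$ consecutive dates in $\{1,\dots,n\}$. Under the assumption of Theorem 1(a), the probability that path $1$ meets fewer than $K$ other paths during a window tends to $0$, uniformly in the window.*

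**Proof:** Fix $\theta>0$. Let $G_j$ be the set where the density of $X_j$ is at least $\theta$. Call a cell $\mathcal C$ of date $j$ *rich* if $\mathbb P(X_j\in\mathcal C\cap G_j)\ge\theta/N$. The probability that the cell of $X_j$ is not rich is at most
$$\theta+\mathbb P(X_j\notin G_j)\le\zeta(\theta):=\theta+C\inf_{R>0}(\theta R^d+R^{-2}).$$
So, with probability at least $1-2\zeta(\theta)$, path $1$ is in a rich cell at no fewer than $r/2$ dates of the window. Condition on such a path. At each of these dates, choose inside its cell a set $B_j\subset G_j$ with $\mathbb P(X_j\in B_j)=\theta/N$. Then $\mathrm{vol}(B_j)\le1/N$.

Let $\nu$ be the number of these sets visited, at the corresponding dates, by an independent path. The Markov property at the first visit and F2 give
$$\frac{r\theta}{2N}\le\mathbb E\,\nu\le\mathbb P(\nu\ge1)\Big(1+\sum_{i=1}^n1\wedge\frac{C(n/i)^{d/2}}N\Big)\le\mathbb P(\nu\ge1)\Big(1+\frac{Cn\,g_d(N)}N\Big).$$
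The number of paths met by path $1$ is therefore binomial, with mean at least $c\,\delta\theta(M-1)/(N/n+g_d(N))\to\infty$. Since $\zeta(\theta)\to0$ as $\theta\to0$, the lemma follows. ◇

**Proof of Theorem 1:** (a) It suffices to prove that $\max_k\mathbb E\,O_k\to0$. Indeed, Proposition 1, (6) and (7) then give $\limsup\mathbb E|\widetilde U_0-U_0|\le C\sqrt{\log\Lambda/\Lambda}$ for every fixed $\Lambda$, and F1 concludes.

Fix $K\ge2$ and $\delta>0$. Consider a window after date $k$, and let $w$ be the value of $w^k_\cdot$ just before it. Suppose that $|w|^2\ge2/K$ and that a label of maximal weight meets at least $K$ others during the window. We claim that $|w^k_\cdot|^2$ then drops by more than $1/(2K^4)$ in the window.

Sort the weights as $w_{(1)}\ge w_{(2)}\ge\cdots$, with that label first. Since $w_{(1)}\ge|w|^2\ge 2/K$ and $w_{(K+1)}<1/K$, there is $i\le K$ with $w_{(i)}-w_{(i+1)}>K^{-2}$. Let $H$ be the set of the first $i$ labels. Some label of $H$ meets a label outside $H$ during the window. Until the first such meeting, averaging acts separately on $H$ and on its complement, so their weights stay separated by more than $K^{-2}$. At that meeting two such weights become equal, and (8) proves the claim.

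Now take $I=2K^4$ consecutive windows starting at date $k+1$. If they do not fit in $\{1,\dots,n\}$, then $O_k\le Ir/n$. Otherwise, the drop cannot occur in all of them, because $|w^k_k|^2\le1$. Hence either $|w^k_{k+Ir}|^2<2/K$, or for some window the labels that meet fewer than $K$ others carry an initial weight at least $2/K$. Each $L_j$ is uniform given $\omega$, so the mean of this weight is the probability in Lemma 2. Markov's inequality and (8) give, uniformly in $k$,
$$\mathbb E\,O_k\le Ir/n+2/K+o(1).$$
Let $n\to\infty$, then $\delta\to0$, then $K\to\infty$.

(b) For a path $X$, let $\tau_1$ be the first $k\ge1$ with $u_k(X_k)=h_k(X_k)$, and set
$$\Delta(X)=\max_{1\le k\le n}h_k(X_k)-h_{\tau_1}(X_{\tau_1})\ge0.$$
We have $\mathbb E\,h_{\tau_1}(X_{\tau_1})=v_0(0)$ and $0\le U_0-v_0(0)\le C/\sqrt n$. By F1 and the convergence of the Euler scheme, $\mathbb E\Delta\to Y_0^*-Y_0$. Also $\|\Delta\|_2\le C$.

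Call a path *isolated* if it meets no other at dates $1,\dots,n$. If path $L_0$ is isolated, the walker never leaves it; stop it where $h_k(X_k^{L_0})$, $k\ge1$, is largest. Otherwise apply the rule $\tau_1$ to the sequence $X_k^{L_{k-1}}$. This defines a $\mathcal G$-stopping time. By (5) and optional stopping in $\mathcal F$, always using $\tau_1$ would earn at least $v_0(0)-C\mathcal E$. Therefore
$$\mathbb E\,\widetilde U_0\ge v_0(0)-C\mathcal E+\mathbb E\big[\Delta(X^1)(1-\pi)^{M-1}\big],$$
where $\pi$ is the probability, given $X^1$, that path $2$ meets path $1$ at some date $k\geq1$. By assumption $M\,\mathbb E\pi\le A$ for some $A$. For $s<M$, the last expectation is at least
$$(1-s/M)^{M-1}\big(\mathbb E\Delta-C\sqrt{A/s}\big).$$
For a large fixed $s$, this has a positive limit. ◇

## 3 Rate of convergence in the Brownian case

In Sections 3 and 4, $b=0$, $\sigma=I_d$ and the tree is optimal.

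**Theorem 2** *Assume that $N\ge n^{1+d/2}$ and $2\le\lambda\le n$.*

(a) *For every $1$-Lipschitz obstacle,*
$$\mathbb E|\widetilde U_0-Y_0|\le C\Big(\frac{\log\lambda}{\sqrt\lambda}+\frac{\sqrt n}{N^{1/d}}\Big).$$

(b) *Let $h(t,x)=\langle e,x\rangle$ with $|e|=1$, so that $Y_0=0$. There is $\lambda_0=\lambda_0(d)$ such that, for $\lambda\ge\lambda_0$,*
$$\mathbb E\,\widetilde U_0\ge c\,\frac{\log\lambda}{\sqrt\lambda}-C\frac{\sqrt n}{N^{1/d}}.$$

**Remark:** The condition $\lambda\le n$ means $M\le N$. If also $N\ge n^d$, then $\varepsilon\le\lambda^{-1/2}$ and the two bounds match for large $\lambda$. The choice $N=n^{3d/2}$ satisfies both lower bounds on $N$.

### 3.1 One step of averaging

For $k\ge1$, set
$$\bar p_k(x)=\sup_yP(y,\mathcal C_k(x)),\qquad \mu_k(a)=\sum_{\ell\ne a}P\big(X^\ell_{k-1},\mathcal C_k(X_k^a)\big).$$
Given path $a$, $\mu_k(a)$ is a sum of $M-1$ i.i.d. terms in $[0,\bar p_k(X^a_k)]$, each with mean $p_k(X_k^a)$.

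Assume that $N\ge n^{1+d/2}$ and that $n$ is large. Then $N_k\ge n^{5/4}$. Write $z=x/\sqrt{t_k}$ and $\mathcal C'=\mathcal C_k(x)/\sqrt{t_k}$. We have $\bar p_k(x)\le k^{d/2}(1\wedge\mathrm{vol}\,\mathcal C')$ and $k^{d/2}\le n^{d/2}t_k^\alpha\le Nt_k^\alpha/n$. Lemma 4(b) therefore gives
$$p_k(x)\ge c\,t_k^{-\alpha}e^{-0.55|z|^2}\,\frac nN\,\max\Big(\frac1n,\bar p_k(x)\Big)\qquad\text{for all }x,\tag{9}$$
$$\bar p_k(x)\le C\,\frac{n^{d/2}}N\exp\Big(\frac{d|z|^2}{2(d+2)}\Big)\qquad\text{if }|z|^2\le\tfrac94\log n.\tag{10}$$

**Lemma 3** *Let $w$ be an $\mathcal F_j$-measurable probability vector and $w'=w\Pi_{j+1}$. Write $\mu=\mu_{j+1}(a)$ and $\bar p=\bar p_{j+1}(X^a_{j+1})$. Then*
$$\mathbb E\big[(w(a)-w'(a))^2\,\big|\,\mathcal F_j,X^a_{j+1}\big]\ge\frac{\mu\wedge1}9\Big(w(a)-\frac{2\bar p}\mu\Big)_+^2 .$$

**Proof:** All expectations are conditional. For $\ell\neq a$, let $I_\ell$ indicate that $\ell$ meets $a$ at date $j+1$, and let $\nu=\sum I_\ell$. The $I_\ell$ are independent, and $w'(a)=(w(a)+\sum I_\ell w(\ell))/(1+\nu)$. We have
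$$\mathbb E\frac1{1+\nu}=\int_0^1\mathbb E\,s^\nu ds\le\frac{1-e^{-\mu}}\mu\le\frac2{2+\mu},\qquad \mathbb E\frac{I_\ell}{1+\nu}=\mathbb EI_\ell\;\mathbb E\frac1{2+\nu-I_\ell}\le\bar p\;\mathbb E\frac1{1+\nu}.$$
Hence $\mathbb E(w(a)-w'(a))\ge\frac\mu{2+\mu}(w(a)-2\bar p/\mu)$. The difference $w(a)-w'(a)$ vanishes outside $\{\nu\ge1\}$, which has probability at most $\mu\wedge1$. Apply the Cauchy–Schwarz inequality and $\frac\mu{2+\mu}\ge\frac{\mu\wedge1}3$. ◇

### 3.2 Proof of the upper bound

Take $\Lambda=\lambda$ in Proposition 1. By F1, it suffices to bound $\mathcal B(S)$. By (7), we may assume that $\lambda$, and hence $n$, is large. Note that $\varepsilon\le1$.

Meetings are rarer in the tails, so we split $S$ according to position. The *level* of label $a$ at date $j<n$ is the smallest integer $m\ge0$ such that
$$t_{j+1}^\alpha\exp\big(0.6\,|X_j^a|^2/t_{j+1}\big)\le2^m .$$
Let $m^*$ be the largest integer with $2^{m^*}\le\lambda^{6/7}$. Put $\lambda_m=2^{-m}\lambda$, so that $\lambda_m\ge\lambda^{1/7}$ for $m\le m^*$.

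*Step 1: high levels are rarely reached.* We claim that
$$\mathbb P(L_j\text{ has level}\ge m\text{ at some date }j)\le C(2^{-2m/3}+\varepsilon^2).\tag{11}$$
Assume $m\ge1$. The process $W_k=\sum_{j<k}(X_{j+1}^{L_j}-X_j^{L_j})$ is an $\mathcal F$-random walk with $\mathcal N(0;I_d/n)$ steps. If $J$ is now built from $\phi_j(x)=x$, then
$$X_k^{L_{k-1}}=W_k+J_k,\qquad X_k^{L_k}=W_k+J_{k+1}.\tag{12}$$
For $T=0.9^i$, $i\ge0$, consider the dates $j$ with $0.9T<t_{j+1}\le T$. By Lemma 1 and (2), all of them satisfy $|J_{j+1}|\le\sqrt{0.9T}$, except with probability $C\sqrt T\varepsilon^2$. Outside this exceptional event, reaching level $m$ at one of these dates forces
$$\max_{j\le nT}|W_j|>(R-1)\sqrt{0.9T},\qquad\text{where }0.6R^2=\log(2^{m-1}/T^\alpha).$$
This has probability at most $Ce^{-0.4R^2}\le C(2^{-m}T^\alpha)^{2/3}$. Summing over $i$ gives (11).

*Step 2: most labels have many potential partners.* Suppose that $a$ has level $m\le m^*$ at date $j$. Given $\mathcal F_j$, it makes a *short step*, $|X^a_{j+1}-X_j^a|\le n^{-1/2}$, with a probability $c_1>0$. After a short step, $t_{j+1}^\alpha\exp(0.55|X^a_{j+1}|^2/t_{j+1})\le C2^m$. So, by (9),
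$$(M-1)\,p_{j+1}(X^a_{j+1})\ge2c_2\lambda_m\max\big(1/n,\bar p_{j+1}(X^a_{j+1})\big)$$
for some $c_2>0$. Given such a path $a$, Chernoff's bound shows that the event
$$E_j(a)=\big\{\mu_{j+1}(a)\ge c_2\lambda_m\max\big(1/n,\bar p_{j+1}(X^a_{j+1})\big)\big\}$$
fails with probability at most $e^{-c_2\lambda_m/4}$.

Call $a$ *good* if $\mathbb P(E_j(a)|\mathcal F_j)\ge c_1/2$, and *bad* otherwise. For a bad label, a short step together with failure of $E_j(a)$ has conditional probability at least $c_1/2$. Thus
$$\mathbb P(a\text{ is bad at date }j)\le C\exp(-c\lambda^{1/7}).\tag{13}$$

*Step 3: the contribution of one level.* Let $A_j$ be the set of good labels of level $m$ at date $j$. Write $S^m,\chi^m,O^m$ for the associated objects. Fix $k$ and set $D_j=|w^k_j|^2-|w^k_{j+1}|^2$. By (8), Lemma 3 and $\lambda_m\le n$,
$$\mathbb E(D_j|\mathcal F_j)\ge\frac{c\lambda_m}n\sum_{a\in A_j}\Big(w_j^k(a)-\frac C{\lambda_m}\Big)_+^2\ge\frac{c\lambda_m}n\sum_{a\in A_j}w^k_j(a)^2-\frac Cn .$$
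Since $0\le D_j\le1$, we have $\mathbb E(e^{-D_j}|\mathcal F_j)\le\exp(-\frac12\mathbb E(D_j|\mathcal F_j))$. Since $\sum_jD_j\le1$, it follows that $\mathbb E\exp(\frac12\sum_j\mathbb E(D_j|\mathcal F_j))\le e$. Therefore $\mathbb E\exp(c\lambda_mO_k^m)\le C$.

By (6) and the Cauchy–Schwarz inequality, $\mathbb E\exp(c\sqrt{\lambda_m}|\chi^m_k|)\le C$. A union bound then gives
$$\Big\|\max_{k\in\mathbb D}|\chi_k^m|\Big\|_8\le C\log\lambda/\sqrt{\lambda_m}.$$
Proposition 1(b), (7), (11) and Hölder's inequality yield
$$\mathcal B(S^m)\le C\big(2^{-7m/12}+\varepsilon^{7/4}\big)\,2^{m/2}\,\frac{\log\lambda}{\sqrt\lambda}.$$

*Step 4: summation.* As $2^{m^*/2}\le\lambda^{3/7}$, the sum of these bounds over $m\le m^*$ is at most $C(\log\lambda/\sqrt\lambda+\varepsilon)$. Two parts of $S$ remain. The part carried by levels above $m^*$ contributes at most $C(\lambda^{-1/2}+\varepsilon^{7/4})$, by (7), (11) and Hölder's inequality. The part carried by bad labels contributes at most $C\exp(-c\lambda^{1/7})$, by (13), the uniformity of $L_j$ and Doob's $L^2$ inequality. This proves Theorem 2(a). ◇

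### 3.3 Proof of the lower bound

We stop just before a fall that the tree makes certain. Fix a small $\delta=\delta(d)>0$ and take $\lambda$ large. Set
$$r=\lceil\delta n\log\lambda/\lambda\rceil\le2\delta n\log\lambda/\lambda,\qquad y=\tfrac12\sqrt{r\log\lambda/n}\ge\tfrac12\sqrt\delta\,\log\lambda/\sqrt\lambda .$$
Say that label $a$ *falls at date $k$* if it is alone in its cell at dates $k,\dots,k+r-1$ and $\langle e,X^a_{k+r}-X^a_k\rangle\le-y$. We claim that, for $n/2\le k\le n-r$,
$$\mathbb P\Big(\mathbb P(1\text{ falls at }k\,|\,\mathcal F_{k-1})\ge\tfrac12\lambda^{-1/2}\Big)\ge\tfrac12 .\tag{14}$$

The event $E=\{\langle e,X^1_{k+r}-X^1_k\rangle\le-y\}$ is independent of $\mathcal F_k$ and of the other paths, and $\mathbb P(E)\ge\lambda^{-1/4}$. Let $\mathbb Q=\mathbb P(\cdot|E)$. Let $\pi_\ell$ be the probability, given $\mathcal F_{k-1}$ and path $1$, that $\ell$ meets $1$ at one of the dates $k,\dots,k+r-1$. By (2),
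$$\mathbb E_{\mathbb Q}\sum_{\ell\ne1}\pi_\ell\le CMr/N\le C\delta\log\lambda .$$
Next, $\mathbb P(\max_{j\le r}|X^1_{k+j}-X_k^1|>1)\le Ce^{-cn/r}=o(\mathbb P(E))$. So path $1$ stays in a fixed ball at these dates with $\mathbb Q$-probability at least $0.9$. In that case (10) gives $\pi_\ell\le Cr/n\le1/2$ for every $\ell$. If $\delta$ is small enough, we thus obtain an event $F$ with $\mathbb Q(F)\ge3/4$ on which
$$\prod_{\ell\neq1}(1-\pi_\ell)\ge\exp\Big(-2\sum_{\ell\ne1}\pi_\ell\Big)\ge\lambda^{-1/4}.$$
The conditional probability in (14) is at least $\lambda^{-1/2}\mathbb Q(F|\mathcal F_{k-1})$. Since $\mathbb Q=\mathbb P$ on $\mathcal F_{k-1}$, Markov's inequality proves (14).

Choose dates $k_1<\dots<k_I$ in $[n/2,n-r]$, spaced $r+1$ apart, with $I\ge c\lambda/\log\lambda$. Trial $i$ *succeeds* if label $L_{k_i-1}$ falls at $k_i$. This event belongs both to $\mathcal G_{k_i}$ and to $\mathcal F_{k_i+r}$. Let $s_i$ be its probability given $\mathcal F_{k_i-1}$.

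By (14) and the uniformity of $L_{k_i-1}$, with probability at least $1/3$ a quarter of the $s_i$ are at least $\frac12\lambda^{-1/2}$. In that case $\sum s_i\ge c\sqrt\lambda/\log\lambda$. On the other hand,
$$\mathbb E\Big[\mathbf 1_{\{\text{no success}\}}\sum_is_i\Big]\le\sum_i\mathbb P(\text{the first success is trial }i)\le1 .$$
For large $\lambda$, some trial therefore succeeds with probability at least $1/4$.

If $i$ is the first success, put $\tau=k_i$ and $\tau'=k_i+r$. If there is none, put $\tau=\tau'=n$. Then $\tau$ is a $\mathcal G$-stopping time and $\tau'$ is an $\mathcal F$-stopping time, so $\mathbb EW_{\tau'}=0$. After a success, the walker stays on the falling path until $\tau'$. Hence $\mathbb E\langle e,W_\tau\rangle\ge y/4$. By (3), (12) and Lemma 1, $\mathbb E\,\widetilde U_0\ge y/4-C\varepsilon$. This proves Theorem 2(b). ◇

## 4 The critical regime

### 4.1 Optimal stopping on a branching Brownian motion

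For $t\in(t_{k-1},t_k]$, set $\kappa_n(t,z)=Nt_k^\alpha\,p_k(\sqrt{t_k}\,z)$. These functions are uniformly bounded by (2). So, along a subsequence,
$$\kappa_n\to\kappa\quad\text{weak-}*\text{ in }L^\infty([0,1]\times\mathbb R^d).\tag{15}$$
In dimension one no subsequence is needed. By [8], $N$ times the mass of the cell of $z$ in the optimal $N$-grid of $\gamma$ converges to $\sqrt3\,e^{-z^2/3}$, and this is $\kappa(t,z)$.

Given $\lambda_\infty\in[0,\infty)$, let $\mathcal T$ be a branching Brownian motion on $[0,1]$ started from one particle at $0$. A particle at $(t,x)$ splits in two at rate
$$\beta(t,x)=\lambda_\infty\,t^{-\alpha}\kappa(t,x/\sqrt t).$$
The tree is a.s. finite, because $\alpha<1$. Its value is defined recursively. If the first particle of a tree follows a path $x$ on $[s,s']$ and then splits into subtrees $\mathcal T',\mathcal T''$, put
$$\mathcal V(\mathcal T)=\max\Big(\sup_{s\le t\le s'}h(t,x_t),\ \frac{\mathcal V(\mathcal T')+\mathcal V(\mathcal T'')}2\Big).$$
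The second term is omitted if the particle reaches time $1$. This is the value for a holder who sees the whole tree, when a fair coin selects the branch at each split.

**Theorem 3** *Let $n\to\infty$, $N/n^{1+d/2}\to\infty$, $M\to\infty$ and $\lambda\to\lambda_\infty\in[0,\infty)$. Assume (15). Then*
$$\widetilde U_0\to\mathbb E\,\mathcal V(\mathcal T)\quad\text{in }L^1 .$$
*The limit equals $Y_0^*$ when $\lambda_\infty=0$. It exceeds $Y_0$ whenever $Y_0^*>Y_0$.*

**Proof:** Set $\beta_k=M\sup_xp_k(x)$. By (2), (10) and a Gaussian tail bound,
$$\sum_{k\ge1}\beta_k=O(1),\qquad\max_{k\geq1}\beta_k\to0,\qquad\sum_{k\ge1}\mathbb E\,\bar p_k(X_k)\le C\frac{n^{1+d/2}}N+o(1)\to0.\tag{16}$$
Let $\mathcal T_n$ be the branching random walk with transition $P$ in which a particle at $x$ at date $k\ge1$ splits with probability $Mp_k(x)$. Its mean number of particles is bounded.

*Step 1: coupling with two independent copies of $\mathcal T_n$.* Labels $1$ and $2$ are *active* initially. Another label becomes active when it meets an active one at a date $k\ge1$. We couple the active labels with the particles, date by date, using maximal couplings. At each date we first couple the positions of the active labels with those of the particles. We then couple the numbers of newcomers in their cells with the splitting indicators. The coupling fails if these variables differ, or if two previously active labels share a cell.

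Stop the construction if there are more than $K$ particles, an event of probability $O(1/K)$. Suppose that it has neither failed nor been stopped by date $k$. Then each active label has mass at least $2^{-K}$ under $(\delta_1+\delta_2)\Pi_1\cdots\Pi_k$. By exchangeability and double stochasticity, on this event $\Omega_k$,
$$\mathbb E\Big[\mathbf 1_{\Omega_k}\sum_{a\text{ active at }k}F(\omega,a)\Big]\le2^{K+1}\,\mathbb EF(\omega,1)\tag{17}$$
for every $F\ge0$ invariant under relabelling. There are three causes of failure.

(i) A newcomer $\ell$, met by $a$ at date $k$, starts from $X^\ell_k$ rather than $X^a_k$. The total variation cost at the next step is at most $\sqrt n|X_k^a-X_k^\ell|$. Apply (17) to $F=\sqrt n|X^a_k-\widehat X^a_k|\mathbf 1_{\{a\text{ is not alone at }k\}}$, whose mean is at most $C\varepsilon\beta_k$. The total cost is $O_K(\varepsilon)$.

(ii) Two active labels may share a cell. By (17), the total probability is at most $C_K\sum_k\mathbb E\,\bar p_k(X_k)$.

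(iii) The numbers of newcomers may differ from the splitting indicators. Given the past and the current active positions, the inactive labels move independently. The mean number $m_a$ of newcomers in the cell of $a$ satisfies
$$|m_a-Mp_k(X_k^a)|\le|\mu_k(a)-(M-1)p_k(X^a_k)|+(K+1)\bar p_k(X_k^a).$$
The first term on the right has mean at most $(\beta_k\,\mathbb E\,\bar p_k(X_k))^{1/2}$ for a fixed label. With $s=\sum m_a$, two or more newcomers arrive with probability at most $s^2$. Exactly one arrives, in the cell of $a$, with a probability between $m_a(1-s)$ and $m_a$. The splitting indicators obey the same estimates with means $Mp_k(X^a_k)$. The total variation distance is therefore at most $C_K(\beta_k^2+\sum_a|m_a-Mp_k(X^a_k)|)$.

By (16), (17) and the Cauchy–Schwarz inequality, all three costs, summed over $k$, tend to $0$. Letting $K\to\infty$, the coupling succeeds with probability tending to $1$. When it succeeds, $\widetilde U_1(1)$ and $\widetilde U_1(2)$ are the values of the two discrete trees for the rewards $h_k\circ q_k$, $k\ge1$.

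*Step 2: convergence of $\mathcal T_n$.* For a Brownian motion $B$, we claim that, uniformly in $t$ and in probability,
$$H_n(t,B):=-\sum_{1\le k\le nt}\log\big(1-Mp_k(B_{t_k})\big)\longrightarrow H(t,B):=\int_0^t\beta(s,B_s)\,ds.\tag{18}$$
By (16), we may replace $H_n(t,B)$ by $\lambda\int_0^t\bar s^{-\alpha}\kappa_n(s,B_{\bar s}/\sqrt{\bar s})\,ds$, where $\bar s=\lceil ns\rceil/n$. Expand $\mathbb E(H_n-H)^2$ and discard the negligible pairs of times at distance at most $2/n$. The three terms are integrals of $\kappa_n\otimes\kappa_n$, $\kappa_n\otimes\kappa$ and $\kappa\otimes\kappa$ against weighted Gaussian densities. By Scheffé's lemma and dominated convergence, these densities have a common limit in $L^1$. The tensor products are bounded and converge weak-$*$ to $\kappa\otimes\kappa$. This proves (18) for fixed $t$, and monotonicity gives uniformity.

Moreover, if Brownian motions $B^n$ converge uniformly to $B$ in probability, then $H(\cdot,B^n)\to H(\cdot,B)$ in the same sense. This is clear for continuous $\kappa$, and follows in general by approximation in $L^1(t^{-\alpha}dt\otimes\gamma)$.

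Now give each potential particle its own Brownian increments and its own exponential clock, common to $\mathcal T_n$ and $\mathcal T$. A particle splits when the increase of $H_n$, or $H$, since its birth exceeds its clock. Each line of descent is a Brownian motion. Each clock has no atom and is independent of the path on which it runs. Induction over generations and (18) then show that the shape, the splitting times and the paths of $\mathcal T_n$ converge in probability to those of $\mathcal T$.

Along each line of descent, the largest quantization error has $L^2$ norm at most $\mathcal E\to0$. So the value of the discrete tree converges in probability to $\mathcal V(\mathcal T)$.

*Step 3: averaging at the root.* By Steps 1 and 2, $(\widetilde U_1(1),\widetilde U_1(2))$ converges in law to two independent copies of $\mathcal V(\mathcal T)$. The $\widetilde U_1(a)$ are exchangeable. They are bounded in $L^2$, because $\|\max_k|Z_k|\|_2\le C$ by (12) and Lemma 1. Truncating them and computing a variance gives $M^{-1}\sum_a\widetilde U_1(a)\to\mathbb E\,\mathcal V(\mathcal T)$ in $L^1$. Now $\widetilde U_0$ is the maximum of this average and $h(0,0)$, and $\mathcal V(\mathcal T)\ge h(0,0)$. The convergence follows.

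If $\lambda_\infty=0$, the tree is a single Brownian path. The last assertion is Theorem 1(b). ◇

### 4.2 Closing remarks

The results concern ordinary optimal stopping, without the driver of a reflected BSDE, and grids fixed before the paths are drawn. They do not cover weights estimated while the grids are being optimized. We have not extended Theorems 2 and 3 beyond Brownian motion, and we do not know whether the extra condition for $d=2$ in Corollary 1 is necessary.

## Annex: the cells of an optimal grid

Estimates of this kind on compact sets are known [10]. We need versions valid on the whole space.

**Lemma 4** *Let $\Gamma$ be a quadratic optimal $N$-grid for a law $\nu$, and let $\mathcal C(z)$ be the cell of $z$.*

(a) *If the density and the third moment of $\nu$ are at most $A$, then $\nu(\mathcal C(z))\le C_{A,d}/N$ for all $z$.*

(b) *If $\nu=\gamma$ and $N$ is large, then for all $z$,*
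$$\gamma(\mathcal C(z))\ge c\,e^{-0.55|z|^2}\max\big(1/N,\ 1\wedge\mathrm{vol}\,\mathcal C(z)\big).$$
*If moreover $|z|^2\le1.9(1+2/d)\log N$, then $\mathrm{vol}\,\mathcal C(z)\le CN^{-1}\exp\big(\frac{d|z|^2}{2(d+2)}\big)$.*

**Proof:** Constants may depend on $A$, and we may take $N$ large in (a) too. Set $\eta=N^{-1/d}$ and $\rho(x)=\mathrm{dist}(x,\Gamma)$. For $a\in\Gamma$, let $\mathcal C_a$ be its cell and $s_a$ its distance to $\Gamma\setminus\{a\}$.

Adding a point $y$ to $\Gamma$ lowers the distortion by
$$G(y)=\int\big(\rho(x)^2-|x-y|^2\big)_+\nu(dx).$$
Adding it to $\Gamma\setminus\{a\}$ lowers the distortion at least as much. By the centroid property, deleting $a$ raises the distortion by at most $\nu(\mathcal C_a)s_a^2$. Optimality thus gives
$$\sup_yG(y)\le\nu(\mathcal C_a)\,s_a^2\qquad\text{for every }a\in\Gamma.\tag{19}$$

For a large constant $R$, the set $\{|x|\le R,\ \rho(x)\le R\eta\}$ has mass at least $1/2$, by F3. As the density is bounded, $B(0,2R)$ contains at least $cN$ grid points. For $C$ large, fewer than a third of them have $\nu(\mathcal C_a)>C/N$. By a packing argument, fewer than a third have $s_a>C\eta$. Applying (19) to one of the others gives
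$$\sup G\le C\eta^{d+2}.\tag{20}$$

(a) Take $y=a+\eta e$, with $e$ uniform on the unit sphere. Let $x\in\mathcal C_a$ satisfy $|x-a|\ge2\eta$. Then $\rho(x)^2-|x-y|^2\ge\eta^2$ whenever the angle between $e$ and $x-a$ is at most $\pi/3$. Averaging over $e$ gives $\sup G\ge c\eta^2(\nu(\mathcal C_a)-C\eta^d)$, and (20) concludes.

(b) Integrate over $B(y,\rho(y)/4)$ and use $\gamma(B(y,r))\ge e^{-|y|^2/2}\gamma(B(0,r))$. This gives
$$G(y)\ge c\,e^{-|y|^2/2}\rho(y)^2(\rho(y)\wedge1)^d.\tag{21}$$
By comparing volumes, some $y$ in the unit ball has $\rho(y)\ge\eta/2$. So (19) and (21) yield
$$\gamma(\mathcal C_a)\,s_a^2\ge c\,\eta^{d+2}\qquad\text{for every }a\in\Gamma.\tag{22}$$
Let $a$ be the grid point of the cell of $z$.

Suppose first that $|z|^2>1.9(1+2/d)\log N$. Since $B(0,2R)$ contains two grid points, $s_a\le2|z|+4R$. Then (22) gives
$$\gamma(\mathcal C_a)\ge c\,e^{-|z|^2/1.9}(1+|z|)^{-2}\ge c\,e^{-0.55|z|^2}.$$

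Otherwise, set $\eta_z=\eta\exp\big(\frac{|z|^2}{2(d+2)}\big)\le N^{-0.05/d}$. On the ball $B=B(z,1/(1+|z|))$, the Gaussian density is comparable to $e^{-|z|^2/2}$. By (20) and (21), $\rho\le C\eta_z$ on $B$. Hence $\overline{\mathcal C}_a\cap B\subset B(z,2C\eta_z)$. As $\eta_z(1+|z|)\to0$ uniformly and $\overline{\mathcal C}_a$ is convex, the whole cell lies in $B(z,2C\eta_z)$. This is the upper bound on its volume.

It follows that $\gamma(\mathcal C_a)\le Ce^{-|z|^2/2}\eta_z^d=C\eta^{d+2}/\eta_z^2$, so $s_a\ge c\eta_z$ by (22). The cell contains the open ball $B(a,s_a/2)$, so its volume is at least $c/N$. Together with $\gamma(\mathcal C_a)\ge c\,e^{-|z|^2/2}\,\mathrm{vol}\,\mathcal C_a$, this proves the lower bound. ◇

## References

[1] Backhoff J., Bartl D., Beiglböck M., Wiesel J. (2022) Estimating processes in adapted Wasserstein distance, *Ann. Appl. Probab.*, **32**, 529–550.

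[2] Bally V. (2004) The central limit theorem for a nonlinear algorithm based on quantization, *Proc. R. Soc. Lond. A*, **460**, 221–241.

[3] Bally V., Pagès G. (2003) A quantization algorithm for solving multi-dimensional discrete-time optimal stopping problems, *Bernoulli*, **9**, 1003–1049. (Numbering refers to the manuscript of March 2003.)

[4] Bally V., Pagès G. (2003) Error analysis of the optimal quantization algorithm for obstacle problems, *Stochastic Process. Appl.*, **106**, 1–40.

[5] Barraquand J., Martineau D. (1995) Numerical valuation of high dimensional multivariate American securities, *J. Financial Quant. Anal.*, **30**, 383–405.

[6] Broadie M., Glasserman P. (1997) Pricing American-style securities using simulation, *J. Econom. Dynam. Control*, **21**, 1323–1352.

[7] Cheikhi D., Russo D. (2023) On the statistical benefits of temporal difference learning, arXiv:2301.13289.

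[8] Delattre S., Fort J.C., Pagès G. (2004) Local distortion and μ-mass of the cells of one dimensional asymptotically optimal quantizers, *Comm. Statist. Theory Methods*, **33**, 1087–1117.

[9] Graf S., Luschgy H. (2000) *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics 1730, Springer.

[10] Graf S., Luschgy H., Pagès G. (2012) The local quantization behavior of absolutely continuous probabilities, *Ann. Probab.*, **40**, 1795–1828.

[11] Lemaire V., Menozzi S. (2010) On some non asymptotic bounds for the Euler scheme, *Electron. J. Probab.*, **15**, 1645–1681.

[12] Lyons T., Zheng W. (1988) A crossing estimate for the canonical process on a Dirichlet space and a tightness result, *Astérisque*, **157–158**, 249–271.

[13] Nedić A., Olshevsky A., Ozdaglar A., Tsitsiklis J. (2009) On distributed averaging algorithms and quantization effects, *IEEE Trans. Automat. Control*, **54**, 2506–2517.

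[14] Pagès G., Sagna A. (2018) Improved error bounds for quantization based numerical schemes for BSDE and nonlinear filtering, *Stochastic Process. Appl.*, **128**, 847–883.

[15] Tilley J. (1993) Valuing American options in a path simulation model, *Trans. Soc. Actuaries*, **45**.
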